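# Inner Accuracy Thresholds for Semi-infinite Nonconvex Constrained Min-Max Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for semi-infinite programming (SIP) locate violated constraints through an inner maximization, which is rarely solved exactly. We determine how much error can be tolerated when the constraints are nonconvex and each satisfies the Łojasiewicz-type condition of Melcher et al. with exponent $\theta$. With additive inner error $\delta$, the dimension-free number of inner solves needed by deterministic methods is $\exp(\tilde\Theta(\delta/\delta^\star))$, up to a factor polynomial in $1/\epsilon$. For $\epsilon$-KKT points, the threshold $\delta^\star$ is $\epsilon^2$ if $\theta<3/4$ and $\epsilon^{1/(1-\theta)}$ otherwise. For $\epsilon$-feasibility it is $\epsilon^{4\theta-2}$ if $\theta>3/4$, whereas $\mathcal O(\epsilon^{-2})$ arbitrary $\epsilon/2$-violated constraints suffice if $\theta<3/4$. The upper bounds come from a nested exchange method, and the lower bounds from depth-robust graphs.

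## 1 Introduction

Robust and safety-constrained models are trained against a subroutine that looks for a bad scenario, such as an adversarial attack or a search for hard examples. This subroutine usually finds a violated constraint, but seldom the most violated one. We study the cost of that imperfection for the problem

$$\min_{x\in\mathbb R^n}\ f(x)\triangleq\max_{y\in Y}\phi(x,y)\quad\text{s.t.}\quad \psi(x,w)\le0\quad\forall w\in W. \tag{1}$$

Melcher et al. [1] analyze (1) when $\psi$ is nonconvex in $x$. Because their method uses inexact maximizers, they impose a Łojasiewicz inequality on every function $\psi(\cdot,w)$, and not only on the worst-case constraint. They nevertheless solve the inner problem to high accuracy. This raises a question: *if every individual constraint is regular, how accurate does the inner maximization have to be?*

### 1.1 Literature Review

**Convex SIP.** Exchange methods go back to Blankenship and Falk [3]. Under convexity, inexactness is cheap. The perceptron argument [5] gives approximate feasibility from arbitrary constraints violated by a margin. For linear constraints and a strongly convex objective, Oustry and Cerulli [4] show that a relative inner error $r<1$ costs only a factor $(1-r)^{-2}$.

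**Nonconvex SIP and min-max optimization.** The method of [1] was extended to merely concave inner problems in [2]. Both papers prescribe inner accuracies that suffice for their algorithms. Without constraints, gradient descent with a $\delta$-accurate maximizer reaches stationarity $\mathcal O(\sqrt\delta)$ [6, 7]. To our knowledge, the cost of going below such an error floor has not been determined. Superpolynomial lower bounds are known for noisy function values [8] and for nonconcave inner problems [9]. Neither difficulty is present here.

**Query learning and sequential work.** A violated constraint resembles a counterexample in learning with equivalence queries. Recursions and tree examples of exponential size appear there in [10]. Our lower bound uses a resisting oracle [14] and the graphs of [11]. Using these graphs to force work even when some checks may fail is an idea from cryptography [12].

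### 1.2 Applications

**Robust multi-task learning.** In the experiments of [1], $\psi(x,w)$ is a weighted sum of losses, minus a quadratic regularizer in $w$ and a budget. On a large dataset, the worst weights may be estimated from a few hard examples. Our hard feasibility instances have this form.

**Adversarial training.** If $W$ consists of mixtures of perturbations, an attack is an inner solver and $\delta$ measures its weakness.

**Contributions.** We give a method whose number of inner solves is independent of the dimension, even far above the error floor. We also show that its exponent is optimal among deterministic methods, up to logarithmic factors. The complexity is polynomial when $\delta=\mathcal O(\delta^\star)$ and superpolynomial when $\delta\ge\delta^\star\log^2(1/\epsilon)$, with the following thresholds.

| Goal | $\frac12\le\theta<\frac34$ | $\theta=\frac34$ | $\frac34<\theta<1$ |
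|---|---|---|---|
| $\epsilon$-KKT point | $\delta^\star=\epsilon^2$ | $\delta^\star=\epsilon^4$ | $\delta^\star=\epsilon^{1/(1-\theta)}$ |
| $\epsilon$-feasible point | $\delta=\epsilon/2$ suffices | $\delta=\epsilon/2$ suffices | $\delta^\star=\epsilon^{4\theta-2}$ |

## 2 Preliminaries

**Notation.** Norms are Euclidean. A function is $L$-smooth if its gradient is $L$-Lipschitz, and $L$-weakly convex if adding $\frac L2\|\cdot\|^2$ makes it convex. For $U\subseteq W$, let $g_U(x)\triangleq\sup_{w\in U}\psi(x,w)$, and let $g\triangleq g_W$. The symbol $\tilde\Theta$ hides powers of $\log(1/\epsilon)$.

**Assumption 2.1.** There are constants $L,C,H\ge1$ and a point $x_0$ such that:

1. $f$ and every $\psi(\cdot,w)$ are $L$-smooth and $C$-Lipschitz;
2. $W$ is convex, $\psi$ and $\nabla_x\psi$ are continuous, and every $\psi(x,\cdot)$ is concave;
3. $f(x_0)-\inf f\le H$ and $g(x_0)\le H$.

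**Definition 2.1 (Inner oracles).** Queried at $x$, an oracle returns an index $w\in W$. It is *$\delta$-accurate* if $\psi(x,w)\ge g(x)-\delta$. It is *separating* if $\psi(x,w)>\epsilon/2$ whenever $g(x)>\epsilon$. Subject to this requirement, its answers are arbitrary.

An $\epsilon/2$-accurate oracle is separating. An algorithm knows $f$, $x_0$ and the constants. After receiving $w_1,\dots,w_l$, it also knows $\psi$ on all of $\mathbb R^n\times\operatorname{conv}\{w_1,\dots,w_l\}$, and has no other access to $\psi$. We count oracle calls.

**Definition 2.2.** A point $x$ is *$\epsilon$-feasible* if $g(x)\le\epsilon$. It is an *$\epsilon$-KKT point* if, in addition, some $\lambda\ge0$ and $w\in W$ satisfy

$$\|\nabla f(x)+\lambda\nabla_x\psi(x,w)\|\le\epsilon,\qquad \lambda|\psi(x,w)|\le\epsilon,\qquad\lambda|g(x)|\le\epsilon.$$

Requiring $w$ to be an exact maximizer gives the definition in [1], so our lower bounds cover that notion too.

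### 2.1 Regularity Assumption and Connection to Existing Literature

**Assumption 2.2.** There are $\mu\ge1$ and $\theta\in[\frac12,1)$ such that

$$\min\{\psi(x,w),1\}^{2\theta-1}\le\mu\|\nabla_x\psi(x,w)\|\quad\text{whenever }\psi(x,w)>0. \tag{2}$$

**Remark 2.1.** Without the cap at $1$, this is the regularity assumption of [1]. Some localization is needed when $\theta>1/2$. Indeed, gradient ascent from a violating point drives $\psi(\cdot,w)$ to infinity, so the uncapped inequality would contradict the gradient bound. In [2], the inequality is imposed on a compact set instead.

Throughout, we write

$$a\triangleq2\theta-1,\qquad \nu\triangleq\begin{cases}1,&\theta<3/4,\\ 1/(2-2\theta),&\theta\ge3/4.\end{cases}$$

## 3 Proposed Approach

Suppose the oracle understates the violation at a point $z$. Repeating the query will not help. Instead, we take proximal steps from $z$ using the constraints found so far, and query the resulting points. If these steps keep failing, the constraints that defeat them must eventually include one with a larger value at $z$ itself. Thus a routine that finds violations above one level yields a routine for a slightly higher level, and the argument can be nested.

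The method maintains the convex hull $U$ of all indices received. Every query enlarges $U$, and $U$ is shared by all recursive calls. The merit function is

$$F_U=g_U\ \text{ for feasibility},\qquad F_U=f+\Lambda[g_U]_+\ \text{ for KKT points},$$

where $\Lambda\ge1$. It is $\bar L$-weakly convex and $\bar C$-Lipschitz, with $(\bar L,\bar C)=(L,C)$ in the first case and $(2\Lambda L,2\Lambda C)$ in the second. The parameters are levels $h_0<\dots<h_m$ and gaps $\Delta_j\in(0,h_j-h_{j-1}]$.

**Algorithm 1: Nested exchange method, $\mathrm{Raise}(z,j)$**

1. Query $z$. If $F_U(z)\le h_0$, halt all calls and output $z$ (*type A*).
2. While $F_U(z)\le h_j$:
   - Set $u\gets\arg\min_x\{F_U(x)+\bar L\|x-z\|^2\}$.
   - If $F_U(u)\le h_{j-1}-\Delta_j$, call $\mathrm{Raise}(u,j-1)$.
   - Otherwise, query $u$. If this increases $F_U(u)$ by less than $\Delta_j$, halt all calls and output $u$ (*type B*).
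3. Return.

**Remark 3.1.** The loop is never entered when $j=0$, and all subproblems are strongly convex. A single loop behaves like the null steps of a proximal bundle method [13]. The new feature is that a recursive call replaces the exact cut.

## 4 Convergence Analysis

A call that returns certifies $F_U(z)>h_j$. If the top level is at least the true value $F_W(z)$, the top call cannot return, so the method must halt with an output.

**Theorem 4.1.** *Suppose Assumption 2.1 holds and $F_W(z)\le h_m$. Let $\bar H=h_m-h_0+\bar C^2/\bar L$. Then $\mathrm{Raise}(z,m)$ halts within $\prod_{j=1}^m(6\bar H/\Delta_j)^2$ oracle calls. If the output $u$ has type B at level $j$, and $U$ is the hull before the last query, then*

$$F_U(u)>h_{j-1}-\Delta_j\quad\text{and}\quad\|\xi\|^2<8\bar L(h_j-h_{j-1})\ \text{ for some }\xi\in\partial F_U(u).$$

*Proof.* See Section A.2.

Suitable levels make a type B output impossible in the feasibility problem, and make it a KKT point in problem (1).

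**Theorem 4.2.** *Suppose Assumptions 2.1 and 2.2 hold, and let $\epsilon\in(0,\frac12]$. Algorithm 1, with restarts, has the following guarantees. All constants, including $c_0>0$, depend only on $L,C,H,\mu,\theta$.*

1. *(Feasibility, separating oracle) It finds an $\epsilon$-feasible point within the following number of calls:*
$$\mathcal O(\epsilon^{-2})\ \text{ if }\theta<\tfrac34,\qquad (1/\epsilon)^{\mathcal O(\log(1/\epsilon))}\ \text{ if }\theta=\tfrac34,\qquad (1/\epsilon)^{\mathcal O(\epsilon^{3-4\theta})}\ \text{ if }\theta>\tfrac34.$$
2. *(Feasibility, $\delta$-accurate oracle) If $\theta\ge\frac34$ and $\delta\le\epsilon/2$, it finds an $\epsilon$-feasible point within $(1/\epsilon)^{\mathcal O(1+\delta/\epsilon^{4\theta-2})}$ calls.*
3. *(KKT, $\delta$-accurate oracle) If $\delta\le c_0\epsilon^\nu$, it finds an $\epsilon$-KKT point within $(1/\epsilon)^{\mathcal O(1+\delta/\epsilon^{2\nu})}$ calls.*

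*Proof.* See Section A.2.

**Remark 4.1.** Part 1 needs (2) for every $w$, and fails if only $g$ is regular. Let $\psi$ be linear in $w$ on a simplex. Answer each query with a vertex whose function is a smooth bump of height $2\epsilon$ and radius $2$, centered at the query. After fewer than $2^n$ queries, a volume comparison gives a point $x^*$ of norm at most $10$ at distance at least $5$ from all of them. Give one more vertex the function $p(x)=\sqrt{1+\|x-x^*\|^2}-2$. Then $g=[p]_+$ has gradient norm at least $\sqrt3/2$ wherever it is positive, yet no query is $\epsilon$-feasible.

## 5 Lower Complexity Bounds

The next theorem shows that the exponents in Theorem 4.2 are intrinsic.

**Theorem 5.1.** *Let $\theta\in[\frac12,1)$, $L\ge\max\{5,\nu\}$, $C\ge4$, $H\ge3$ and $\mu\ge2$. There is $c>0$, depending only on $\theta$, with the following property. If $\epsilon\le c$ and $K\ge1/c$, every deterministic algorithm needs at least*

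$$\exp\big(cK/\log^9K\big)$$

*calls to a $\delta$-accurate oracle in the worst case under Assumptions 2.1 and 2.2, in each of these settings:*

1. *(Feasibility) $\theta\ge\frac34$, $\delta\le\epsilon/2$ and $K=\mu^2\delta/\epsilon^{4\theta-2}$.*
2. *(KKT) $\delta\le\epsilon^\nu$ and $K=\delta/\epsilon^{2\nu}$.*

*Proof.* See Sections A.3–A.5.

In the hard instances, $x$ is a list of blocks, and the correct value of each block depends on earlier ones. Correcting an early block invalidates what was learned about later blocks. A depth-robust graph lets the oracle report many errors in every answer without shortening this process, which makes the exponent nearly linear in $K$. A clock coordinate then gives all constraints a common descent direction, so that every mixture of them satisfies (2).

**Remark 5.1.**

**(i) Classical regularity.** Even when $\theta=1/2$, an inner error proportional to $\epsilon$ makes $\epsilon$-KKT points cost $\exp(\tilde\Theta(1/\epsilon))$ calls. Feasibility costs only $\mathcal O(\epsilon^{-2})$.

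**(ii) Arbitrary violated constraints.** For $\theta>3/4$, feasibility with a separating oracle costs $\exp(\tilde\Theta(\epsilon^{3-4\theta}))$ calls. For $\theta=3/4$, the cost is at least exponential in $\mu^2/\log^9\mu$. We do not know whether it is polynomial in $1/\epsilon$ for fixed $\mu$.

**(iii) Scope.** The hard instances have exponentially large dimension, and their modulus of strong concavity in $w$ is $\delta$. When gradient ascent can be run on a well-conditioned inner problem, as in [1], it reaches $\delta^\star$ in $\mathcal O(\log(1/\epsilon))$ steps. We do not treat randomized algorithms or the nonconcave Polyak–Łojasiewicz inner problems also allowed in [1].

## A Technical Appendices

### A.1 Required Lemmas

The first lemma is a standard form of Danskin's theorem; compare [15].

**Lemma A.1.** *For a polytope $U\subseteq W$, every element of $\partial g_U(x)$ equals $\nabla_x\psi(x,w)$ for some $w\in U$ with $\psi(x,w)=g_U(x)$.*

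*Proof.* By Danskin's theorem, the element is a convex combination $\sum_i\lambda_i\nabla_x\psi(x,w_i)$ over maximizers $w_i$. By concavity, $w=\sum_i\lambda_iw_i$ is a maximizer and $\psi(\cdot,w)-\sum_i\lambda_i\psi(\cdot,w_i)\ge0$. This difference vanishes at $x$, so its gradient vanishes there. ∎

**Lemma A.2.** *If $\theta<3/4$, then (2) also holds with exponent $\theta=1/2$ and a constant depending only on $L,\mu,\theta$.*

*Proof.* Let $\psi(x,w)>0$, and follow the unit-speed gradient ascent curve of $\psi(\cdot,w)$ from $x$ for a length $r\le1$. While $\psi<1$, the derivative of $\psi^{1-a}$ along the curve is at least $(1-a)/\mu$. Hence $\min\{\psi,1\}^{1-a}\ge(1-a)r/\mu$ at the endpoint. Applying (2) there and using smoothness gives

$$\|\nabla_x\psi(x,w)\|\ge\mu^{-1}\big((1-a)r/\mu\big)^{a/(1-a)}-Lr.$$

Since $a/(1-a)<1$, the right side is positive for a small fixed $r$. ∎

### A.2 Proof of Theorems 4.1 and 4.2

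*Proof of Theorem 4.1.* Consider one call $\mathrm{Raise}(z,j)$ with $j\ge1$. The function $P_U=F_U+\bar L\|\cdot-z\|^2$ is $\bar L$-strongly convex. Its minimizer $u$ satisfies $\xi\triangleq2\bar L(z-u)\in\partial F_U(u)$. So $u$ lies in the ball of radius $\bar C/(2\bar L)$ around $z$, on which $P_U$ is $2\bar C$-Lipschitz. At the start of each pass through the loop,

$$h_0-\bar C^2/(4\bar L)\le P_U(u)\le h_j.$$

Every completed pass increases $F_U(u)$ by at least $\Delta_j$. Let $U',u'$ belong to the next pass, and put $r=\|u-u'\|$. Then

$$P_{U'}(u')\ge P_U(u')\ge P_U(u)+\tfrac{\bar L}2r^2,\qquad P_{U'}(u')\ge P_{U'}(u)-2\bar Cr\ge P_U(u)+\Delta_j-2\bar Cr.$$

Use the first bound if $r\ge\Delta_j/(4\bar C)$ and the second otherwise. In both cases the minimum increases by at least $\Delta_j^2/(32\bar H)$. There are therefore at most $1+32\bar H^2/\Delta_j^2$ passes.

Let $N_j$ be the largest number of queries made during a level-$j$ call. Then $N_0=1$ and

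$$N_j\le1+(1+32\bar H^2/\Delta_j^2)N_{j-1}\le(6\bar H/\Delta_j)^2N_{j-1}.$$

The top call cannot return, since $F_U\le F_W$. Finally, a type B output satisfies $F_U(u)>h_{j-1}-\Delta_j$ by construction. Hence $\|\xi\|^2\le4\bar L(h_j-F_U(u))<8\bar L(h_j-h_{j-1})$. ∎

*Proof of Theorem 4.2.* By Lemma A.2, we may replace any $\theta<3/4$ by $1/2$. Then $\nu=1/(1-a)$ in all cases. Put

$$\sigma(h)=\frac{\min\{h/2,1\}^{2a}}{8L\mu^2}.$$

**Part 1.** Take $h_0=\epsilon/2$, $h_j=h_{j-1}+\sigma(h_{j-1})$ and $\Delta_j=\min\{\sigma(h_{j-1}),h_{j-1}/2\}$. Let $m$ be the first index with $h_m\ge H$, and run $\mathrm{Raise}(x_0,m)$.

By Lemma A.1, a type B output would give $w$ with $\psi(u,w)>h_{j-1}/2$ and $\mu\|\nabla_x\psi(u,w)\|<\min\{h_{j-1}/2,1\}^a$. This contradicts (2). So the output has type A, and the oracle's answer there has value at most $\epsilon/2$. The output is therefore $\epsilon$-feasible.

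If $a=0$, then $m=\mathcal O(1)$, $\Delta_1=\Omega(\epsilon)$, and all other gaps are $\Omega(1)$. This gives $\mathcal O(\epsilon^{-2})$ calls. In general, an interval $[h,2h)$ contains at most $1+h/\sigma(h)$ levels. Summing over dyadic intervals gives $m=\mathcal O(\log(1/\epsilon))$ if $a=1/2$, and $m=\mathcal O(\epsilon^{1-2a})$ if $a>1/2$. Each level contributes a factor polynomial in $1/\epsilon$.

**Part 2.** Let all gaps equal $\Delta=\sigma(\epsilon/2)\le\epsilon/4$, and let $m=\lceil\delta/\Delta\rceil+1$. Maintain a point $z$ and a bound $\hat h\ge g(z)$, starting from $(x_0,H)$. Run $\mathrm{Raise}(z,m)$ with

$$h_0=\max\{\epsilon/2,\hat h-m\Delta\},\qquad h_j=h_0+j\Delta.$$

As in Part 1, the output $z'$ has type A. If $h_0=\epsilon/2$, it is $\epsilon$-feasible. Otherwise $g(z')\le h_0+\delta\le\hat h-\Delta$, and we restart from $(z',\hat h-\Delta)$. There are at most $1+H/\Delta$ runs, each using $(1/\epsilon)^{\mathcal O(m)}$ calls.

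**Part 3.** Set

$$\eta=\Big(\frac{\epsilon}{2\mu(C+2)}\Big)^\nu,\qquad\Lambda=\mu(C+2)\eta^{-a},\qquad\Delta=\frac{\epsilon^2}{8\bar L},\qquad m=\Big\lceil\frac{\Lambda\delta}{\Delta}\Big\rceil+1.$$

Then $\Lambda\eta=\epsilon/2$, $\Delta\le\epsilon/4$ and $\Lambda\delta/\Delta=4L\delta/\eta^2$. Choose $c_0$ so that $\delta\le\eta/2$.

Maintain $\hat h\ge F_W(z)$, starting from $z=x_0$ and $\hat h=f(x_0)+\Lambda H$. Use the levels $h_j=\hat h-(m-j)\Delta$ and gaps $\Delta$. A type A output $z'$ satisfies $F_W(z')\le h_0+\Lambda\delta\le\hat h-\Delta$, and we restart there. Since $F_W\ge\inf f$, a type B output $u$ occurs within $1+(1+\Lambda)H/\Delta$ runs. Each run uses $(1/\epsilon)^{\mathcal O(m)}$ calls.

By Theorem 4.1 and Lemma A.1, there are $w\in U$ and $\lambda\in[0,\Lambda]$ with

$$\|\nabla f(u)+\lambda\nabla_x\psi(u,w)\|<\epsilon,\qquad\psi(u,w)=g_U(u).$$

Here $\lambda=0$ if $g_U(u)<0$, and $\lambda=\Lambda$ if $g_U(u)>0$. If $g_U(u)\ge\eta$, then (2) would make the displayed norm at least $\Lambda\eta^a/\mu-C=2$. Thus $g_U(u)<\eta$, and the last query gives

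$$\Lambda[g(u)]_+\le\Lambda\eta+\Delta+\Lambda\delta\le\epsilon.$$

If $\lambda>0$, then $0\le\psi(u,w)\le g(u)$. All conditions of Definition 2.2 follow. ∎

### A.3 A combinatorial adversary

In this section and the next, $\lesssim$ hides absolute constants and $D$ is a large integer. We use the following result.

**Proposition A.3 ([11]).** *For every large $D$, there is an acyclic directed graph with $\mathcal O(D\log D)$ edges in which every set of at most $D$ vertices is avoided by a directed path of length $D$.*

Apply it with $2D$ in place of $D$. Delete the isolated vertices and the $D$ vertices of largest degree. The remaining graph has $V\lesssim D\log D$ vertices and maximum degree $d\lesssim\log D$. Every set of at most $D$ of its vertices is avoided by a path with $D$ vertices. Let $k$ be the least integer with $2^k>2dV+1$, and put

$$A=16k+5,\qquad M=2kV,\qquad N=\lfloor2^{D-2}/V\rfloor.$$

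Thus $A\lesssim\log D$ and $D\le M\lesssim D\log^2D$.

A *state* $z$ consists of blocks $z_{v,1},\dots,z_{v,2k}\in\mathbb R^N$ for each vertex $v$. The *input* of block $(v,i)$ is $(z_{v,1},\dots,z_{v,i-1})$ if $i\ge2$. The input of $(v,1)$ is the list of all blocks of the parents of $v$. Number the blocks $j=1,\dots,M$, vertex by vertex in topological order, so that $j$ and $i$ have the same parity. Write $z_j^-$ for the input of block $j$.

Let $r_j=1$ for even $j$ and $r_j=1/(16A)$ for odd $j$. A *test* is a triple $(j,q,\pi)$, where $q$ is a possible input of block $j$ and the *target* $\pi\in\mathbb R^N$ has norm $A$. The test *rejects* $z$ if

$$\|z_j^--q\|\le r_j\quad\text{and}\quad\|z_j-\pi\|\ge2.$$

A family of tests is *compatible* if any two tests of the same block $j$ with $\|q-q'\|\le4r_j$ satisfy $\|\pi-\pi'\|\le1/2$.

**Lemma A.4.** *An adversary can answer any $N$ states, presented one at a time, so that each state is rejected by $D$ tests belonging to distinct vertices, and all tests used form a compatible family.*

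*Proof.* For each odd $j$, assign vectors $\Psi_j(q)\in\mathbb R^N$ to the at most $N$ inputs that occur, so that

$$\langle\Psi_j(q),\Psi_j(q')\rangle=A^2e^{-\|q-q'\|^2}.$$

The Gaussian kernel is positive definite, so Gram–Schmidt does this one input at a time. The distance $\|\Psi_j(q)-\Psi_j(q')\|$ is at most $\sqrt2A\|q-q'\|$. It is at least $A$ when $\|q-q'\|\ge1$.

Given a query $z$, process the vertices with children before parents. Each vertex is either *marked* by a test that rejects $z$, or *skipped*. The *depth* $t$ of $v$ is one plus the largest depth of a skipped child, or $1$ if there is none. Each vertex also keeps a list of earlier queries, called its *records*. Apply the first rule that fits.

1. If an odd block $j$ of $v$ has $\|z_j-\Psi_j(z_j^-)\|\ge2$, mark $v$ by the test $(j,z_j^-,\Psi_j(z_j^-))$.
2. If an existing test of an even block of $v$ rejects $z$, mark $v$ by it.
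3. If $v$ has at least $2d$ records $z'$ of depth $t$ with $\|z'_{v,1}-z_{v,1}\|\le8k$, skip $v$.
4. Take the largest even $i$ such that block $(v,i)$ has no test with $\|q-z_{v,i}^-\|\le4$. Mark $v$ by a new test of this block, with $q=z^-_{v,i}$ and a target at distance at least $A$ from $z_{v,i}$. Store $z$ as a record of $v$ with depth $t$ and *position* $i$.

The resulting tests are compatible. For odd blocks this follows from the Lipschitz bound on $\Psi_j$. For even blocks, distinct tests have inputs more than $4$ apart. We use two further facts.

- **(F1)** If $z$ gets past rule 2 at $v$, and $z'$ is an earlier record of $v$ with position $i$, then the lists of their first $i$ blocks at $v$ are more than $1$ apart. Otherwise the test created for $z'$ would reject $z$.
- **(F2)** If two queries get past rule 1 at $v$, and their inputs to an odd block of $v$ are at least $1$ apart, then their values in that block are more than $A-4=16k+1$ apart.

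*Rule 4 is always possible.* The records of $v$ whose first block is within $4k$ of $z_{v,1}$ have first blocks within $8k$ of each other. By rule 3, there are at most $2d$ of them at each depth, hence at most $2dV$ in total.

Suppose no index $i$ is available, and regard $z$ as a record of position $0$. For $1\le l\le k$, every record of position less than $2l$ has a *partner*: an earlier record of position $2l$ whose input to block $(v,2l)$ is within $4$ of its own. Start from $Z_0=\{z\}$, and form $Z_l$ by adding a partner for each member of $Z_{l-1}$. Members of $Z_l$ have position at most $2l$.

We claim that $|Z_l|=2^l$, and that the lists of the first $2l$ blocks of its members are pairwise more than $1$ apart. A record and its partner are separated by (F1). By induction and (F2), distinct members of $Z_{l-1}$ are more than $9$ apart in block $2l-1$. Passing to partners reduces this distance by at most $8$, which proves the claim.

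All members of $Z_k$ have first block within $4k$ of $z_{v,1}$. Hence $2^k\le2dV+1$, a contradiction.

*At least $D$ vertices are marked.* Otherwise, some query has a path of $D$ skipped vertices, and the first vertex of the path has depth at least $D$.

Call a set $E$ of pairs (query, vertex) *$t$-spread* if it has two properties. In each pair, the vertex is skipped with depth $t$ in that query. Pairs with the same vertex have first blocks more than $16k$ apart. We show that for $t\ge2$, such a set yields a $(t-1)$-spread set of size at least $2|E|$.

By rule 3, each pair in $E$ supplies $2d$ records of its vertex with depth $t$. The separation of first blocks makes the resulting $2d|E|$ pairs (record, vertex) distinct. For each, choose a child $u$ that was skipped with depth $t-1$ in that record. For each $u$, keep only the choices coming from its most frequent parent. At least $2|E|$ choices remain.

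Two remaining choices with the same $u$ are different records of one parent. By (F1), their inputs to block $(u,1)$ are more than $1$ apart. By (F2), their first blocks at $u$ are more than $16k$ apart. So the pairs (record, $u$) form a $(t-1)$-spread set.

Starting from a single pair of depth at least $D$, we obtain $2^{D-1}$ distinct pairs. But there are only $NV\le2^{D-2}$ pairs in total. ∎

### A.4 Encoding the tests as regular constraints

**Proposition A.5.** *There is an absolute constant $c>0$ with the following property. Let $0<\delta\le h\le1/6$, $s>0$ and $K=\delta/s^2\ge1/c$. For some $n$ and some $N\ge\exp(cK/\log^9K)$, an adversary can answer any points $x_1,\dots,x_N\in\mathbb R^n$, one at a time, by nonnegative, $5$-smooth, $3$-Lipschitz functions $p_1,\dots,p_N$ such that:*

**(I)** *For all $l,l'$, we have $p_l(0)\le1$, $p_l(x_l)\ge h$ and $p_l(x_l)\ge p_{l'}(x_l)-\delta/2$.*

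**(II)** *At every point, every convex combination $p$ of $p_1,\dots,p_N$ satisfies*

$$\|\nabla p\|\ge\min\{1,\sqrt p\}\qquad\text{or}\qquad\big(p\le6h\ \text{ and }\ \|\nabla p\|\ge sp/h\big).$$

*Proof.* **Step 1: Construction.** Fix a smooth nondecreasing function $S$ with $S=0$ on $(-\infty,1]$, $S(3/2)=1/2$ and $S=1$ on $[2,\infty)$. Let $R=\lceil4h/\delta\rceil+1$ and $T=4MR$. Define smooth $T$-periodic functions by setting, for $|\tau|\le T/2$,

$$\omega(\tau)=1-\frac\tau T+S\Big(\frac{\tau+3M}{2M}\Big),\qquad\varrho_j(\tau)=2A\big[1-S(|\tau|-M-j+2)\big].$$

Then $1\le\omega\le2$, and $\omega'=-1/T$ when $M\le|\tau|\le T/2$. The tolerance $\varrho_j$ equals $2A$ for $|\tau|\le M+j-1$ and vanishes for $M+j\le|\tau|\le T/2$.

The *gate* of a test $(j,q,\pi)$ is the function

$$(\tau,z)\mapsto\big[1-S(\|z_j^--q\|/r_j)\big]\,S\big(\|z_j-\pi\|-\varrho_j(\tau)\big).$$

It is smooth and takes values in $[0,1]$. Its gradient and Hessian have norm $\lesssim A^2$. It equals $1$ if the test rejects $z$ and $2M\le|\tau|\le T/2$.

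Write $x=(\tau,z^1,\dots,z^R)$, with $R$ states. Let $\tau_b$ be $\tau-4Mb$ reduced modulo $T$ to $[-T/2,T/2)$. At most one $b$ has $|\tau_b|<2M$. Run a separate adversary from Lemma A.4 for each $b$. Let $\Gamma_l^b$ be the sum of the $D$ gates in its $l$-th answer, and set

$$B_l(x)=\sum_{b=1}^R\omega(\tau_b)\,\Gamma_l^b(\tau_b,z^b).$$

At the $l$-th query $x$, we have $\Gamma_l^b=D$ for all but at most one $b$. Therefore

$$0\le B_l\le2DR,\qquad B_l(x)\ge D(R-1),\qquad B_l(x)\ge B_{l'}(x)-2D\quad\text{for all }l'. \tag{3}$$

**Step 2: Smoothness.** We claim that some $\kappa$ with $1\le\kappa\lesssim dA^2$ bounds both $\|\nabla^2B_l\|$ and the norm of the gradient of $B_l$ in any single block.

Each block enters at most $d+1$ gates of $B_l$. This bounds the block gradients and the Hessian in the state variables.

For derivatives involving $\tau$, call $(b,j)$ *switching* if $M+j-1<|\tau_b|<M+j$. At most one pair is switching, and it has at most one gate in $B_l$. So the terms that differentiate a tolerance contribute $\lesssim A^2$. The remaining terms differentiate $\omega$. Since $\sum_b(|\omega'(\tau_b)|+|\omega''(\tau_b)|)\lesssim1/M$, they contribute $\lesssim DA^2/M\le A^2$.

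**Step 3: A common descent direction.** Let $Q$ be the convex set on which all blocks have norm at most $A$. Let $\chi(x)=x-\mathcal P_Q(x)$, where $\mathcal P_Q$ is the projection onto $Q$. We claim that, for some $\beta\gtrsim1/(AT)$, every convex combination $B$ of the $B_l$ satisfies

$$\|\nabla B(x)+4\kappa\chi(x)\|\ge\beta B(x)\quad\text{for all }x. \tag{4}$$

If some block has norm greater than $A+1$, the left side is at least $3\kappa$. This suffices, since $B\le2DR\le T$.

Now suppose all blocks have norm at most $A+1$. Consider the gates of all the $B_l$, and call a gate *live* if it is positive at $x$. The other gates attain their minimum at $x$, so their gradients vanish. A gate with $\varrho_j(\tau_b)=2A$ is not live. Hence a live gate of block $j$ in state $b$ satisfies

$$|\tau_b|>M+j-1,\quad\text{and so}\quad\omega'(\tau_b)=-1/T. \tag{5}$$

Define a direction $\dot x$ with $\dot\tau=1$. If a switching pair $(b,j)$ has a live gate, choose one, let $\pi^*$ be its target, and set

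$$\dot z_j^b=-2\|\varrho_j'\|_\infty\,\frac{z_j^b-\pi^*}{\|z_j^b-\pi^*\|}.$$

All other components are zero, so $\|\dot x\|\lesssim A$.

No live gate increases along $\dot x$. First take a live gate of the switching block, with target $\pi$. Its point $q$ and that of the chosen gate both lie within $2r_j$ of the current input, so $\|\pi-\pi^*\|\le1/2$ by compatibility. Also $\|z_j^b-\pi^*\|>1$. The angle between $z_j^b-\pi$ and $z_j^b-\pi^*$ is thus at most $30^\circ$, and $\|z_j^b-\pi\|-\varrho_j(\tau_b)$ does not increase. The gate's input does not move.

By (5), every other live gate belongs to another state or to an earlier block. It does not depend on the moving block, and its tolerance has zero derivative. If no block moves, the same conclusion holds for all live gates.

It follows from (5) and $\omega\le2$ that $\langle\nabla B,\dot x\rangle\le-B/(2T)$. Moreover, $\langle\chi,\dot x\rangle\le0$, because the moving block heads toward a point of norm $A$. This proves (4).

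**Step 4: Scaling.** Let $\alpha=\delta/(4D)$ and $\gamma=(\alpha\kappa)^{-1/2}$. Pass the query $\gamma x_l$ to the adversaries, and define

$$\tilde B_l(x)=\alpha B_l(\gamma x),\qquad\tilde\chi(x)=\chi(\gamma x)/\gamma,\qquad J=\begin{cases}2\|\tilde\chi\|^2,&\|\tilde\chi\|\le1/2,\\2\|\tilde\chi\|-1/2,&\text{otherwise.}\end{cases}$$

Set $p_l=\tilde B_l+J$. Every convex combination $\tilde B$ of the $\tilde B_l$ is $1$-smooth and satisfies $0\le\tilde B\le\delta R/2\le3h$. Hence $\|\nabla\tilde B\|\le\sqrt{2\tilde B}\le1$. The gradient $\nabla J$ is the projection of $4\tilde\chi$ onto the ball of radius $2$, so it is $4$-Lipschitz. This gives the stated smoothness and Lipschitz constants. Property (I) follows from (3) and $J(0)=0$.

For (II), write $p=\tilde B+J$ and consider three cases.

- If $\|\tilde\chi\|>1/2$, then $\|\nabla p\|\ge2-1=1$.
- If $\|\tilde\chi\|\le1/2$ and $J\ge\tilde B$, then $\|\nabla p\|\ge\sqrt{8J}-\sqrt{2J}\ge\sqrt p$.
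- Otherwise $p\le2\tilde B\le6h$, and (4) gives $\|\nabla p\|\ge\gamma\beta\tilde B\ge\gamma\beta p/2$.

It remains to ensure that $\gamma\beta h/2\ge s$. Since $h\ge\delta R/6$,

$$(\gamma\beta h)^2\gtrsim\frac{D}{\delta\kappa}\cdot\frac{\delta^2}{A^2M^2}\gtrsim\frac{\delta}{D\log^9D}.$$

So we may take $D=\lfloor c'K/\log^9K\rfloor$ for a small absolute constant $c'$. For large $D$, we have $N\ge e^{D/2}$. ∎

### A.5 Proof of Theorem 5.1

Let $W$ be the simplex in $\mathbb R^N$, with vertices $e_l$. With the functions of Proposition A.5, define

$$\hat p(x,w)=\sum_lw_lp_l(x)-\frac\delta2\|w\|^2,$$

and write $p=\sum_lw_lp_l$. The oracle answers the $l$-th query with $e_l$. By (I), this answer is $\delta$-accurate for $\hat p$, and $\hat p(x_l,e_l)\ge h-\delta/2$.

The information available after $l$ queries depends only on $p_1,\dots,p_l$. Running a deterministic algorithm against the adversary therefore produces one fixed instance consistent with the whole run. If the algorithm makes fewer than $N$ queries, treat its output as a further query and pad the sequence arbitrarily. It remains to verify the assumptions and to show that no query is a solution. In both parts the initial point is the origin.

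**Part 1.** Take $f=0$, $\psi=\hat p-\epsilon$, $h=3\epsilon$ and $s=54\epsilon^a/\mu$. Assumption 2.1 holds, and $g(x_l)\ge2\epsilon-\delta/2>\epsilon$ at every query.

To verify (2), let $\psi>0$, so that $p\ge\max\{\psi,\epsilon\}$. The first alternative in (II) implies (2), because $a\ge1/2$. In the second alternative, $\psi\le18\epsilon$ and $\|\nabla p\|\ge s/3\ge\psi^a/\mu$. Finally, $\delta/s^2=\mu^2\delta/(54^2\epsilon^{4\theta-2})$, as required.

**Part 2.** Add a scalar variable $u$. Put

$$u_0=100\nu\epsilon\le1,\qquad s=h=u_0^\nu/6,\qquad\bar u=\min\{\max\{u,u_0\},1\}.$$

Then $\delta\le h\le1/6$, and $\delta/s^2$ is a constant multiple of $\delta/\epsilon^{2\nu}$. Define $\zeta$ by $\zeta(0)=0$ and $\zeta'(u)=\bar u^{\nu-1}$, and let

$$\psi((x,u),w)=\hat p(x,w)+\zeta(u).$$

Let $f$ depend only on $u$, with $f'(u)=-\min\{1,[3-u]_+\}$. Assumption 2.1 holds, since $\nu=1$ or $\nu\ge2$.

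*Regularity.* If $\nu=1$ or $u\ge1$, then $\partial_u\psi=1$ and (2) holds. Otherwise $a=1-1/\nu\ge1/2$ and $\psi\le p+\bar u^\nu$. Suppose $\psi>0$. If $p\le\bar u^\nu$, then $\psi^a\le2\bar u^{\nu-1}=2\partial_u\psi$. If $p>\bar u^\nu$, then $p>6h$ and $\psi\le2p$, so the first alternative in (II) gives (2) with $\mu=2$.

*No query is an $\epsilon$-KKT point.* Suppose $(x_l,u)$ is one, with multiplier $\lambda$ and index $w$. Since $\zeta(u)\le g\le\epsilon<1$, we have $u\le2$. The $u$-component of stationarity then reads $|1-\lambda\bar u^{\nu-1}|\le\epsilon$, so $1/\lambda\le2\bar u^{\nu-1}$.

If $u>u_0$, slackness gives

$$\bar u^\nu/\nu\le\zeta(u)\le g\le2\epsilon\bar u^{\nu-1},$$

which contradicts $\bar u\ge u_0$. Thus $\bar u=u_0$, and $\epsilon/\lambda\le2\epsilon u_0^{\nu-1}<h/8$.

The two slackness conditions now give $g-\psi\le h/4$ at this point. Hence

$$p(x_l)\ge h-\delta/2-h/4\ge h/4.$$

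By (II) with $s=h$, this forces $\|\nabla p(x_l)\|\ge h/4$. The $x$-component of stationarity requires $\|\nabla p(x_l)\|\le\epsilon/\lambda<h/8$, a contradiction. ∎
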